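\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MEC}{\mathrm{MEC}}
\newcommand{\pa}{\mathrm{pa}}

\title{A Simple Way of Counting Markov Equivalence Classes\\ with a Chordal Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal DAGs with a common skeleton can fall into many Markov equivalence classes (MECs). Sharma showed that the MECs with a given chordal skeleton can be counted in $O(n(2^{O(d^2k^2)}+n^2))$ time, where $n$ is the number of nodes, $d$ the maximum degree, and $k$ the treewidth, and in $O(d^2n)$ time when the skeleton is a tree. The proofs go through a long analysis of how the MECs of two subgraphs combine.

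We give a short proof of both results. Once a perfect ordering of the skeleton is fixed, every MEC contains exactly one DAG whose covered edges all follow the ordering, and these DAGs can be counted by ordinary variable elimination. The proof also improves the running times, to $2^{O(dk)}n$ for chordal graphs and to $O(n)$ for trees.
\end{abstract}

\section{Introduction}
A Bayesian network describes conditional independence relations among random variables by a directed acyclic graph (DAG). Different DAGs may describe the same relations, in which case they are called Markov equivalent. By a theorem of \citet{VP90}, this happens precisely when they have the same skeleton (underlying undirected graph) and the same v-structures (induced subgraphs $a\to b\leftarrow c$). The acyclic orientations of an undirected graph $G$ are therefore divided into Markov equivalence classes (MECs). The number of these classes is the number of models that remain possible when only the adjacencies are known. This paper is about computing that number when $G$ is chordal.

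\paragraph{Related Work}
One line of work fixes only the number of nodes. \citet{GP01} enumerate the MECs on few nodes by computer, \citet{Ste03} counts the MECs that consist of a single DAG, and \citet{SS22} study the asymptotic ratio between the numbers of DAGs and MECs.

For a fixed skeleton, \citet{RSU16,RSU18} introduce generating functions for the MECs and evaluate them for paths, cycles, stars and several other families of trees. \citet{Sha23a} gives an algorithm for arbitrary skeletons with running time $O(n(2^{O(d^4k^4)}+n^2))$, where $n$ is the number of nodes, $d$ the maximum degree, and $k$ the treewidth. The work closest to ours is \citet{Sha23b}, which lowers this to $O(n(2^{O(d^2k^2)}+n^2))$ for chordal graphs and to $O(d^2n)$ for trees. We know of no other proof of the chordal bound. That proof represents an MEC by its essential graph \citep{AMP97}, cuts the skeleton along a clique, and projects the MEC to the two sides. Most of its effort goes into the reverse step, in which two essential graphs are glued, further edges are directed, and the outcome is shown to be an essential graph again.

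Our tools are classical. We take covered edges from \citet{Chi95}. They have been used for symmetry breaking in structure learning, for instance by \citet{vBH15}, whose constraint model also has a parent-set variable for each node. Perfect orderings are a standard means of picking a DAG from an MEC \citep{AMP97}, and so is the repeated removal of sinks \citep{DT92}. Variable elimination is used in the form given by \citet{Dec99}.

\paragraph{Our Contribution and Organization of the Paper}
We count one DAG from each MEC. The key fact (Lemma~\ref{lem:canonical}) is that if covered edges are required to follow a \emph{perfect} ordering of the skeleton, then exactly one DAG of each MEC survives. To our knowledge this fact is new. For a chordal skeleton, both this requirement and acyclicity can be checked one edge at a time, from the parent sets of the two endpoints. The count is then a sum of products that can be evaluated in $2^{O(dk)}n$ time (Theorem~\ref{thm:chordal}). For a tree, the same fact gives a recurrence that takes $O(n)$ time (Theorem~\ref{thm:tree}). The argument uses no essential graphs, projections or gluing, and the only result about Markov equivalence that we take without proof is the theorem of Verma and Pearl.

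Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:counting} proves the key fact and applies it to trees (Section~\ref{sec:tree}) and, independently, to chordal graphs (Section~\ref{sec:chordal}). Section~\ref{sec:time} gives the running times. The Supplementary Material contains the operation counts and the short proof of a lemma of Chickering.

\section{Preliminary}
\label{sec:prelim}

\paragraph{Graph Terminologies}
Let $G=(V_G,E_G)$ be a finite simple undirected graph. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The graph is \emph{chordal} if every cycle of length at least four has a chord. All we need to know about treewidth is that a graph of treewidth $k$ has no clique with more than $k+1$ nodes.

An \emph{orientation} $D$ of $G$ gives a direction to every edge. If $u\to v$ in $D$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. The set of parents of $v$ is $\pa_D(v)$. A \emph{sink} is a node without children. A \emph{DAG on $G$} is an orientation of $G$ with no directed cycle.

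\begin{definition}[Perfect ordering]
A linear order $<$ on $V_G$ is \emph{perfect} if $S_v=\{u\in N(v):u<v\}$ is a clique for every node $v$.
\end{definition}

This is a perfect elimination ordering read in reverse. It stays perfect when nodes are deleted.

\begin{lemma}[\citet{RTL76}]
\label{lem:perfect}
Every chordal graph $G$ has a perfect ordering, and one can be found in $O(|V_G|+|E_G|)$ time.
\end{lemma}

\paragraph{Markov Equivalence Class (MEC)}
We write $\MEC(G)$ for the set of MECs with skeleton $G$. We use the following criterion throughout.

\begin{theorem}[\citet{VP90}]
Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures.
\end{theorem}

\begin{definition}[Covered edge, \citet{Chi95}]
An edge $u\to v$ of a DAG $D$ is \emph{covered} if $\pa_D(v)=\pa_D(u)\cup\{u\}$.
\end{definition}

\begin{lemma}[{\citet[Lemma 1]{Chi95}}]
\label{lem:reversal}
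Reversing a covered edge of a DAG gives a Markov equivalent DAG.
\end{lemma}

\section{Counting MECs through canonical DAGs}
\label{sec:counting}

The task is the following.

\begin{problem}[Counting MECs with a chordal skeleton]
\label{prob:count}
\textbf{Input:} A chordal graph $G$. \textbf{Output:} $|\MEC(G)|$.
\end{problem}

\begin{definition}[Canonical DAG]
Fix a perfect ordering $<$ of $G$. An edge $u\to v$ of a DAG on $G$ is \emph{backward} if $u>v$, and \emph{bad} if it is both backward and covered. The DAG is \emph{canonical} if it has no bad edge.
\end{definition}

The next lemma reduces Problem~\ref{prob:count} to counting canonical DAGs.

\begin{lemma}
\label{lem:canonical}
Let $G$ be a graph with a perfect ordering $<$. Every MEC with skeleton $G$ contains exactly one canonical DAG.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reversal}, a member of the MEC with the fewest backward edges is canonical.

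For uniqueness, let $D$ and $D'$ be Markov equivalent canonical DAGs on $G$. It is enough to find a common sink. Indeed, deleting a sink changes no other parent set, so the two remaining DAGs are again canonical and Markov equivalent. By induction on the number of nodes they are equal, and hence $D=D'$.

Let $z$ be the largest node that is a sink of at least one of the two DAGs, say of $D'$. Suppose that $z$ is not a sink of $D$. List its children in $D$ as $c_1,\dots,c_m$, following a topological order of $D$, and put $c_0=z$.

\emph{Step 1: all the children $c_i$ are larger than $z$.} For $i\ge1$, the edge between $z$ and $c_i$ has opposite directions in $D$ and $D'$, so it lies in no v-structure of either. In $D$, this says that every parent of $c_i$ belongs to $N[z]$. In $D'$, where all neighbors of $z$ are parents of $z$, it says that $c_i$ is adjacent to every other node of $N[z]$. So the parents of $c_i$ in $D$ are exactly the nodes of $N[z]$ that precede it in the topological order:
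\[
\pa_D(c_i)=\pa_D(z)\cup\{c_0,\dots,c_{i-1}\}.
\]
Thus each edge $c_{i-1}\to c_i$ is covered in $D$. As $D$ is canonical, $z<c_1<\dots<c_m$.

\emph{Step 2: $D$ has a sink larger than $z$.} Take a shortest directed path $z=x_0\to x_1\to\dots\to x_\ell$ in $D$ from $z$ to a sink of $D$. By Step 1, $x_0<x_1$. If $x_{j-1}<x_j>x_{j+1}$ for some $j$, then $x_{j-1}$ and $x_{j+1}$ are adjacent, because the ordering is perfect. Acyclicity forces $x_{j-1}\to x_{j+1}$, which shortens the path. Hence the path is increasing, and $x_\ell>z$.

This contradicts the choice of $z$, so $z$ is a common sink.
\end{proof}

It matters that the ordering is perfect. For example, $1\to3\to2$ and $1\leftarrow3\leftarrow2$ are Markov equivalent, and neither has a backward covered edge.

\subsection{Counting MECs of a tree}
\label{sec:tree}

Let $G$ be a tree. Choose a root and number the nodes $1,\dots,n$ in breadth-first order from it. Each node has at most one smaller neighbor, so the ordering is perfect. Let $C(v)$ be the set of larger neighbors of $v$, and let $G_v$ be the subtree rooted at $v$. Every orientation of a tree is a DAG. Since adjacent nodes have no common neighbor,
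\begin{equation}
\label{eq:tree-covered}
x\to y\text{ is covered}\iff x\text{ has no parent and is the only parent of }y.
\end{equation}
Call a DAG on $G_v$ \emph{almost canonical} if all its bad edges point to $v$. Among the DAGs on $G_v$, let $a_v$ count the almost canonical ones, $t_v$ the canonical ones, and $s_v$ the canonical ones in which $v$ has no parent. By Lemma~\ref{lem:canonical}, $|\MEC(G)|=t_1$.

\begin{lemma}
\label{lem:tree}
For every node $v$, with empty products equal to $1$ and empty sums equal to $0$,
\[
a_v=\prod_{w\in C(v)}(a_w+t_w),\qquad
s_v=\prod_{w\in C(v)}a_w,\qquad
t_v=a_v-\sum_{w\in C(v)}s_w\prod_{x\in C(v)\setminus\{w\}}a_x .
\]
\end{lemma}

\begin{proof}
Let $D$ be a DAG on $G_v$, and for $w\in C(v)$ let $D_w$ be its restriction to $G_w$. No edge leaving $v$ is backward. So $D$ is almost canonical if and only if, for each $w\in C(v)$, no edge of $G_w$ is bad in $D$. We express this condition in terms of $D_w$.
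\begin{itemize}
\item If $w\to v$, the nodes of $G_w$ have the same parents in $D$ and $D_w$. The condition says that $D_w$ is canonical.
\item If $v\to w$, the only change is that $w$ has the extra parent $v$. By \eqref{eq:tree-covered}, no edge of $G_w$ at $w$ is covered in $D$, and the other edges of $G_w$ are unaffected. The condition says that $D_w$ is almost canonical.
\end{itemize}
This gives $a_v$. It also gives $s_v$, since an almost canonical DAG in which $v$ has no parent is canonical. Finally, by \eqref{eq:tree-covered}, an almost canonical $D$ fails to be canonical exactly when $v$ has a single parent $w$ and $w$ has none. For a given $w$, there are $s_w\prod_{x\in C(v)\setminus\{w\}}a_x$ such DAGs.
\end{proof}

Algorithm~\ref{alg:tree} evaluates these formulas. Its variables $a$, $s$ and $b$ hold the two products and the sum of Lemma~\ref{lem:tree}, taken over the part of $C(v)$ seen so far.

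\begin{algorithm}[ht]
\caption{Count-Tree($G$)}
\label{alg:tree}
\KwIn{A tree $G$}
\KwOut{$|\MEC(G)|$}
Number the nodes $1,\dots,n$ in breadth-first order\;
\For{$v=n,\dots,1$}{
  $(a,s,b)\leftarrow(1,1,0)$\;
  \ForEach{$w\in C(v)$}{
    $(a,s,b)\leftarrow\bigl(a\,(a_w+t_w),\ s\,a_w,\ b\,a_w+s\,s_w\bigr)$\;
  }
  $(a_v,s_v,t_v)\leftarrow(a,s,a-b)$\;
}
\KwRet $t_1$\;
\end{algorithm}

\subsection{Counting MECs of a chordal graph}
\label{sec:chordal}

Let $G$ be a chordal graph whose nodes $1,\dots,n$ are numbered in a perfect ordering. Give each node $v$ a variable $P_v$ that ranges over the subsets of $N(v)$ and stands for the parent set of $v$. For each edge $e$, we define a function $\phi_e$ of the variables of its two endpoints. Its value is $1$ if the endpoints can be named $u$ and $v$ in such a way that
\begin{enumerate}
\item[(i)] $u\in P_v$ and $v\notin P_u$,
\item[(ii)] $P_u\cap N(v)\subseteq P_v$, and
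\item[(iii)] $u<v$ or $P_v\ne P_u\cup\{u\}$.
\end{enumerate}
Otherwise its value is $0$.

\begin{lemma}
\label{lem:formula}
For a chordal graph $G$,
\begin{equation}
\label{eq:formula}
|\MEC(G)|=\sum_{P_1,\dots,P_n}\ \prod_{e\in E_G}\phi_e .
\end{equation}
\end{lemma}

\begin{proof}
Condition (i) holds on every edge exactly when $P_1,\dots,P_n$ are the parent sets of an orientation $D$ of $G$. In that case, (ii) fails at $u\to v$ exactly when there is a node $w$ with $w\to u\to v\to w$. So (ii) holds on every edge exactly when $D$ has no directed triangle. This is equivalent to acyclicity, by a standard argument \citep[compare][Proposition 2.7]{Sha23a}: a directed cycle of length at least four has a chord, and either direction of the chord closes a shorter directed cycle. Finally, (iii) says that $u\to v$ is not bad. The sum therefore counts the canonical DAGs on $G$, and Lemma~\ref{lem:canonical} applies.
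\end{proof}

\subsubsection{Algorithm for evaluating the sum}

Algorithm~\ref{alg:chordal} sums out the variables of \eqref{eq:formula} in the order $P_n,\dots,P_1$. A \emph{table with scope $K$} is a function of the variables $(P_u)_{u\in K}$, stored as an array. A table with empty scope is a number. Each table is filed under the largest node of its scope, where $\max\varnothing=0$.

\begin{algorithm}[ht]
\caption{Count-Chordal($G$)}
\label{alg:chordal}
\KwIn{A chordal graph $G$}
\KwOut{$|\MEC(G)|$}
Number the nodes $1,\dots,n$ in a perfect ordering\;
Create empty lists $L_0,\dots,L_n$\;
\ForEach{$e=\{u,v\}\in E_G$}{
  Append the table $\phi_e$, with scope $\{u,v\}$, to $L_{\max\{u,v\}}$\;
}
\For{$v=n,\dots,1$}{
  Compute the table $f_v=\sum_{P_v\subseteq N(v)}\prod_{g\in L_v}g$, with scope $S_v$\;
  Append $f_v$ to $L_{\max S_v}$\;
}
\KwRet $\prod_{g\in L_0}g$\;
\end{algorithm}

\begin{lemma}
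\label{lem:correct}
Algorithm~\ref{alg:chordal} returns $|\MEC(G)|$.
\end{lemma}

\begin{proof}
Every scope is an edge or a set $S_w$, and so is a clique. A clique with largest node $v$ lies in $S_v\cup\{v\}$. Hence $f_v$ does depend only on the variables of $S_v$.

We claim that once the nodes larger than $v$ have been processed,
\[
|\MEC(G)|=\sum_{P_1,\dots,P_v}\ \prod_{j=0}^{v}\ \prod_{g\in L_j}g .
\]
For $v=n$ this is \eqref{eq:formula}. The tables in $L_0,\dots,L_{v-1}$ do not involve $P_v$, so carrying out the sum over $P_v$ replaces the tables of $L_v$ by $f_v$. This is the claim for $v-1$. The case $v=0$ is the lemma.
\end{proof}

\section{Time Complexity}
\label{sec:time}

The input is given by adjacency lists. As in the analysis of \citet{Sha23b}, an arithmetic operation on integers counts as one step.

\begin{theorem}
\label{thm:tree}
Algorithm~\ref{alg:tree} counts the MECs of a tree with $n$ nodes in $O(n)$ time.
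\end{theorem}

\begin{theorem}
\label{thm:chordal}
Algorithm~\ref{alg:chordal} counts the MECs of a chordal graph with $n$ nodes, maximum degree $d$ and treewidth $k$ in $2^{O(dk)}n$ time. In particular, it runs in $O(n(2^{O(d^2k^2)}+n^2))$ time.
\end{theorem}

These imply Theorems 4.4 and 4.5 of \citet{Sha23b}, respectively.

\begin{thebibliography}{99}

\bibitem[Andersson et~al.(1997)]{AMP97}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
A characterization of Markov equivalence classes for acyclic digraphs.
\emph{Annals of Statistics}, 25(2):505--541, 1997.

\bibitem[Chickering(1995)]{Chi95}
D.~M. Chickering.
A transformational characterization of equivalent Bayesian network structures.
In \emph{Proceedings of UAI}, 1995. arXiv:1302.4938.

\bibitem[Dechter(1999)]{Dec99}
R.~Dechter.
Bucket elimination: A unifying framework for reasoning.
\emph{Artificial Intelligence}, 113:41--85, 1999.

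\bibitem[Dor and Tarsi(1992)]{DT92}
D.~Dor and M.~Tarsi.
A simple algorithm to construct a consistent extension of a partially oriented graph.
Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.

\bibitem[Gillispie and Perlman(2001)]{GP01}
S.~B. Gillispie and M.~D. Perlman.
Enumerating Markov equivalence classes of acyclic digraph models.
In \emph{Proceedings of UAI}, 2001. arXiv:1301.2272.

\bibitem[Radhakrishnan et~al.(2016)]{RSU16}
A.~Radhakrishnan, L.~Solus, and C.~Uhler.
Counting Markov equivalence classes by number of immoralities.
arXiv:1611.07493, 2016.

\bibitem[Radhakrishnan et~al.(2018)]{RSU18}
A.~Radhakrishnan, L.~Solus, and C.~Uhler.
Counting Markov equivalence classes for DAG models on trees.
\emph{Discrete Applied Mathematics}, 244:170--185, 2018. arXiv:1706.06091.

\bibitem[Rose et~al.(1976)]{RTL76}
D.~J. Rose, R.~E. Tarjan, and G.~S. Lueker.
Algorithmic aspects of vertex elimination on graphs.
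\emph{SIAM Journal on Computing}, 5(2):266--283, 1976.

\bibitem[Schmid and Sly(2022)]{SS22}
D.~Schmid and A.~Sly.
On the number and size of Markov equivalence classes of random directed acyclic graphs.
arXiv:2209.04395, 2022.

\bibitem[Sharma(2023a)]{Sha23a}
V.~S. Sharma.
A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton.
arXiv:2310.04218, 2023. Also in \emph{Proceedings of AAAI}, 2024.

\bibitem[Sharma(2023b)]{Sha23b}
V.~S. Sharma.
Faster fixed parameter tractable algorithms for counting Markov equivalence classes with special skeletons.
arXiv:2312.17626, 2023.

\bibitem[van Beek and Hoffmann(2015)]{vBH15}
P.~van Beek and H.-F. Hoffmann.
Machine learning of Bayesian networks using constraint programming.
In \emph{Proceedings of CP}, 2015.

\bibitem[Verma and Pearl(1990)]{VP90}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
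In \emph{Proceedings of UAI}, 1990.

\end{thebibliography}

\section{Supplementary Material}

\subsection{Omitted proof of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:reversal}, following \citet{Chi95}]
Let $u\to v$ be covered in $D$. If reversing it created a directed cycle, then $D$ would contain a directed path from $u$ to a parent $w\ne u$ of $v$. But $w$ is also a parent of $u$, so $D$ itself would have a directed cycle.

Apart from the edge between them, $u$ and $v$ have the same parents, both before and after the reversal. So this edge lies in no v-structure of either DAG. The v-structures that do not use it are unchanged.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:time}}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The output is correct by Lemmas~\ref{lem:canonical} and~\ref{lem:tree}. The algorithm spends $O(1)$ steps on each node and each edge.
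\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
The output is correct by Lemma~\ref{lem:correct}. If $G$ has no edges, the running time is $O(n)$, so let $d,k\ge1$. Each $S_v\cup\{v\}$ is a clique, so $|S_v|\le k$ and $|E_G|\le kn$. By Lemma~\ref{lem:perfect}, the ordering is found in $O(kn)$ time. Each variable has at most $2^d$ values, which we store as bit vectors of length at most $d$. Filling in all the tables $\phi_e$ thus takes $4^d d^{O(1)}kn$ time.

To compute $f_v$, we run through the at most $2^{d(k+1)}$ assignments to the variables of $S_v\cup\{v\}$. For each of them we perform $|L_v|$ table lookups, at most $|L_v|$ multiplications and one addition. Locating a table entry takes $(dk)^{O(1)}$ time, up to a constant factor. There are $|E_G|+n\le(k+1)n$ tables in all, and each is in exactly one list, so $\sum_{v=1}^n(|L_v|+1)\le(k+2)n$. The total time is therefore $2^{d(k+1)}n$ times a polynomial in $d$ and $k$, which is $2^{O(dk)}n$.
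\end{proof}

\end{document}
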